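\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title{Truth and Envy under Unequal Private Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a capacitated allocation game, indivisible items are sold to agents whose valuations are additive up to a capacity. We look for mechanisms of high social welfare that are truthful, envy free and individually rational, and that never pay an agent.

Cohen, Feldman, Fiat, Kaplan and Olonetsky proved that under VCG with Clarke pivot payments nobody envies an agent of smaller or equal capacity. This settles the case of equal capacities. For unequal capacities they showed that optimal welfare is in general out of reach, and they asked how well it can be approximated.

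We extend their theorem to a larger family of deterministic mechanisms, some of which are envy free for all capacities, even private ones. We then give a lottery over deterministic mechanisms, each having all four properties exactly, whose expected welfare with $n$ items is within a factor $O(\log^5 n)$ of optimal. If the capacities are known to lie in $[c,\kappa c]$, where $\kappa\ge2$, the factor is $O(\log n\log^4\kappa)$. We leave open whether a single deterministic mechanism can do as well.
\end{abstract}

\section{Introduction}

A seller has $n$ indivisible items and faces $m$ agents. Agent $i$ has a nonnegative value for each item and can use at most $U_i$ items, her \emph{capacity}. Her utility is the value of what she receives minus her payment. The seller would like the social welfare, which is the total value received, to be large.

We ask four things of a mechanism. It should be truthful, so that no agent gains by misreporting. It should be envy free, so that no agent prefers the bundle and payment of another. It should be individually rational, and it should make no positive transfers to the agents. An agent evaluates a bundle that exceeds her capacity by its best $U_i$ items, while counting its full price.

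For unit capacities, Leonard~\cite{Leonard} proved that VCG with Clarke pivot payments has all four properties. P\'apai~\cite{Papai} proved the same for superadditive valuations. Cohen, Feldman, Fiat, Kaplan and Olonetsky~\cite{CFFKO} treated general capacities. Their main theorem says that under Clarke pivot payments agent $i$ does not envy agent $j$ when $U_i\ge U_j$. For equal capacities, the four properties therefore come at no loss of welfare.

Envy in the other direction cannot be removed for free. If capacities differ and there are more items than the smallest capacity, no welfare maximizing mechanism is truthful, envy free and without positive transfers~\cite[Theorem 4.1]{CFFKO}. Feldman and Lai~\cite{FL} showed that the impossibility persists in general when positive transfers are allowed. They also gave efficient, truthful and envy free mechanisms for two items and for binary values, with public capacities.

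The second open problem of~\cite{CFFKO} asks how well the welfare can be approximated subject to the four properties. Earlier results give three bounds. A second price auction for the whole set of items has ratio $m$. If capacities lie in $[c,\kappa c]$, lowering all of them to $c$ gives ratio $\kappa$. A coin toss between the second price auction and Leonard's mechanism has ratio $O(\sqrt n)$, by the analysis of Dobzinski, Nisan and Schapira~\cite{DNS}. We know of no better published bound.

Our mechanisms separate the number of items an agent may receive from the number for which she competes. Each agent is represented in a VCG auction by a \emph{proxy}, whose capacity is chosen by the designer and is called its \emph{quota}. The agent then buys a subset of what her proxy wins. We prove the following.

\begin{enumerate}
\item For private valuations and private capacities, every proxy mechanism is truthful and individually rational, and makes no positive transfers. No agent envies an agent of smaller or equal quota, whatever the two capacities are. The main theorem of~\cite{CFFKO}, for indivisible items, is the case in which quotas equal capacities and there are no fees. Equal quotas remove envy in both directions, possibly at a loss of welfare. (See Section~\ref{sec:proxy}.)
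\item Proxy mechanisms may charge fees, which keep low value proxies from tying up too many items. The scale of the fees can be read from the reports while all four properties are preserved exactly. (See Section~\ref{sec:fee}.)
\item For private capacities in a known range $[c,\kappa c]$ with $\kappa\ge 2$, there is a lottery over deterministic mechanisms, each with all four properties, whose expected welfare is within a factor $O(\log n\log^4\kappa)$ of optimal. With no information on capacities the factor is $O(\log^5n)$. No prior and no bound on the values is needed, and the mechanisms run in polynomial time. (See Section~\ref{sec:welfare}.)
\end{enumerate}

Only the welfare guarantee is in expectation. Truthfulness and envy freeness hold for every outcome of the lottery, even if that outcome is announced before the agents report.

Several ingredients come from earlier work. Lemmas~\ref{lem:matching} and~\ref{lem:concave} are standard substitution properties of assignment problems (see~\cite{Shapley,Murota}), and we include proofs for completeness. Their alternating paths play the role of the flow decomposition in~\cite{CFFKO}. The randomly shifted grid of fee scales comes from the consensus estimates of Goldberg and Hartline~\cite{GH1}, who used them to obtain high revenue for digital goods when either truth or envy freeness may fail with small probability~\cite{GH2}. Certifying that a statistic is stable before using it resembles the propose-test-release method of Dwork and Lei~\cite{DL}.

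\section{Preliminaries}

Let $N$ be the set of $m$ agents and $I$ the set of $n\ge2$ items. Copies of an item are treated as distinct items. We write $T+i$ for $T\cup\{i\}$ and $T-i$ for $T\setminus\{i\}$.

The private type of agent $i$ consists of values $v_{it}\ge0$, for $t\in I$, and an integer capacity $U_i\ge1$. Her valuation is
\[
v_i(S)=\max\Big\{\sum_{t\in S'}v_{it}\ :\ S'\subseteq S,\ |S'|\le U_i\Big\}.
\]
A deterministic mechanism maps the reported types to disjoint bundles $A_i$ and payments $p_i$. The utility of agent $i$ is $u_i=v_i(A_i)-p_i$. The welfare is $\sum_i v_i(A_i)$, and $\opt$ is its maximum over all allocations. The mechanism
\begin{itemize}
\item is \emph{incentive compatible} (IC), or truthful, if reporting her true type maximizes each agent's utility, for all reports of the others;
\item is \emph{envy free} (EF) if $u_i\ge v_i(A_j)-p_j$ for all $i,j$;
\item is \emph{individually rational} (IR) if $u_i\ge0$ for all $i$;
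\item has \emph{no positive transfers} (NPT) if $p_i\ge0$ for all $i$.
\end{itemize}
The last three conditions are required on every profile of truthful reports. Under NPT, the welfare is at least the sum of the utilities.

\smallskip
\noindent\textbf{VCG with Clarke pivot payments.} This mechanism chooses an allocation of maximum welfare. Agent $i$ pays the optimal welfare of the other agents on $I$, minus their optimal welfare on $I\setminus A_i$.

\section{Clarke pivot payments with proxies}\label{sec:proxy}

The following parameters are fixed before the agents report: an integer \emph{quota} $K_i\ge1$ for each agent, a \emph{discount} $\sigma(k)\ge0$ for each integer $k\ge1$, and a \emph{fee} $\phi(s)$ for each integer $s\ge0$. We require
\begin{equation}\label{eq:tariff}
\phi(0)=0,\qquad \phi(s)-\phi(s-1)\ge\sigma(k)\quad\text{whenever }1\le s\le k .
\end{equation}

Let $k_i=\min\{U_i,K_i\}$. The \emph{proxy} of agent $i$ consists of $K_i$ \emph{slots}, each of which bids
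\[
b_{it}=v_{it}-\sigma(k_i)
\]
for item $t$. Bids may be negative. We write $b_i(S)=\sum_{t\in S}b_{it}$, with no capacity restriction.

For a set $J$ of slots and $X\subseteq I$, let $W_J(X)$ be the maximum weight of a matching between $J$ and $X$, with the bids as weights. The matching may be empty. Define
\[
C_J(S)=W_J(I)-W_J(I\setminus S).
\]
This is the loss to $J$ when $S$ is taken away. It is nonnegative and nondecreasing in $S$. For a set $T$ of agents, $W_T$ and $C_T$ refer to all slots of these agents. Conditioning on the items matched to an agent $i\notin T$ gives
\begin{equation}\label{eq:add}
W_{T+i}(I\setminus S)-W_T(I)=\max\big\{b_i(X)-C_T(X\cup S)\ :\ X\subseteq I\setminus S,\ |X|\le K_i\big\}.
\end{equation}

The \emph{proxy mechanism} has three steps. Remaining ties are broken by any fixed rule.
\begin{enumerate}
\item Compute a maximum weight matching between all slots and all items. The set $R_i$ of items matched to the slots of $i$ is \emph{reserved} for $i$.
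\item Define the price of a bundle $S$ for agent $i$ as $P_i(S)=C_{N-i}(S)+\phi(|S|)$.
\item Among the subsets of $R_i$ with at most $k_i$ items, let $A_i$ be a maximizer of $v_i-P_i$ of largest size. Agent $i$ receives $A_i$ and pays $P_i(A_i)$. The rest of $R_i$ stays unsold.
\end{enumerate}

\begin{theorem}\label{thm:proxy}
For any quotas, and any discounts and fees satisfying~\eqref{eq:tariff}, the proxy mechanism is IC, IR and NPT with private valuations and private capacities. If $K_i\ge K_j$, then agent $i$ does not envy agent $j$, regardless of $U_i$ and $U_j$.
\end{theorem}

To recover Theorem 3.1 of~\cite{CFFKO} for indivisible items, fix a profile and take $K_i=U_i$ and $\sigma=\phi=0$. Then $(R_i)$ is an arbitrary optimal allocation, $A_i=R_i$ by~\eqref{eq:add}, and $P_i(A_i)$ is the Clarke pivot payment.

The proof has two parts. We first show that an agent's favorite bundle can always be found inside her reserved set. We then show that a proxy of smaller or equal quota harms her no more than a copy of her own proxy would. The prices offered to $j$ reflect competition from the proxy of $i$, so this will rule out envy. Both parts use the following facts about matchings.

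\begin{lemma}\label{lem:matching}
Let $J$ be a set of slots.
\begin{enumerate}
\item[(a)] If $J\subseteq J'$, then $C_J(S)\le C_{J'}(S)$ for every $S\subseteq I$.
\item[(b)] If $Y,Z\subseteq I$ and $d$ is an integer with $0\le d\le |Z|-|Y|$, then some $S\subseteq Z\setminus Y$ of size $d$ satisfies
\[
C_J(Y\cup S)+C_J(Z\setminus S)\le C_J(Y)+C_J(Z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For matchings $M,M'$, the components of $M\triangle M'$ are alternating paths and cycles. We count an isolated vertex as a path. Exchanging the edges of $M$ and $M'$ on some components gives two matchings with the same total weight.

(a) Let $M$ attain $W_J(I)$ and let $M'$ attain $W_{J'}(I\setminus S)$. Each $t\in S$ is missed by $M'$, so its component is a path starting at $t$. The path enters every slot by an edge of $M$, so its slots lie in $J$. It enters every later item by an edge of $M'$, so those items lie outside $S$. Exchange along all these paths. Then $M$ becomes a matching between $J$ and $I\setminus S$, and $M'$ becomes a matching between $J'$ and $I$. Hence $W_J(I\setminus S)+W_{J'}(I)\ge W_J(I)+W_{J'}(I\setminus S)$, as claimed.

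(b) Let $M$ attain $W_J(I\setminus Y)$ and let $M'$ attain $W_J(I\setminus Z)$. The component of each $t\in Z\setminus Y$ is a path starting at $t$. Its later items are entered by edges of $M'$ and so lie outside $Z$. These $|Z\setminus Y|$ paths are therefore disjoint, and at most $|Y\setminus Z|$ of them meet $Y$. So at least $|Z|-|Y|$ of them avoid $Y$. Exchange along $d$ such paths, and let $S$ be the set of their starting items. Now $M$ misses $Y\cup S$ and $M'$ misses $Z\setminus S$, which gives the inequality.
\end{proof}

For $i\notin T$ and $0\le s\le n$, define
\[
g_i^T(s)=\max_{|S|=s}\big(b_i(S)-C_T(S)\big),
\]
and call a set attaining this maximum a \emph{best set} of size $s$. Note that $g_i^T(0)=0$. Maxima over sizes below range only over sizes at most $n$.

\begin{lemma}\label{lem:concave}
The sequence $g_i^T$ is concave. A best set contains best sets of all smaller sizes.
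\end{lemma}

\begin{proof}
The exchange in Lemma~\ref{lem:matching}(b) preserves $b_i(Y)+b_i(Z)$. Applying it with $d=1$ to best sets of sizes $s-1$ and $s+1$ gives $2g_i^T(s)\ge g_i^T(s-1)+g_i^T(s+1)$.

Next let $Y,Z$ be best sets with $|Y|\le|Z|$, and take $d=|Z|-|Y|$. The sets $Z\setminus S$ and $Y\cup S$ have sizes $|Y|$ and $|Z|$. Their values under $b_i-C_T$ sum to at least $g_i^T(|Y|)+g_i^T(|Z|)$, so both are best sets.
\end{proof}

Let $\psi_i(s)=\phi(s)-s\,\sigma(k_i)$. By~\eqref{eq:tariff}, $\psi_i(0)=0$ and $\psi_i$ is nondecreasing on $\{0,\dots,k_i\}$.

\begin{lemma}\label{lem:demand}
If agent $i$ reports truthfully, then
\[
u_i=\max_{S\subseteq I,\ |S|\le K_i}\big(v_i(S)-P_i(S)\big)=\max_{0\le s\le k_i}\big(g_i^{N-i}(s)-\psi_i(s)\big).
\]
\end{lemma}

\begin{proof}
Write $g=g_i^{N-i}$. Since $P_i$ is nondecreasing, the first maximum is attained by a set of at most $k_i$ items. For such sets,
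\[
v_i(S)-P_i(S)=b_i(S)-C_{N-i}(S)-\psi_i(|S|).
\]
So the two maxima agree. Let $s$ be the least maximizer of the second. It remains to find a best set of size $s$ inside $R_i$, and we may assume $s\ge1$.

By the choice of $s$ we have $g(s)-g(s-1)>\psi_i(s)-\psi_i(s-1)\ge0$. By concavity, $g$ is strictly increasing on $\{0,\dots,s\}$. The set $R_i$ attains the maximum in~\eqref{eq:add} for $T=N-i$ and $S=\emptyset$. It is therefore a best set, and its size maximizes $g$ over sizes at most $K_i$. Hence $|R_i|\ge s$, and Lemma~\ref{lem:concave} gives the required subset.
\end{proof}

\begin{lemma}\label{lem:twin}
Let $i\ne j$ and $K_i\ge K_j$. Suppose that $\beta=b_i(S)-C_{N-j}(S)$ is positive for some $S\subseteq I$. Then $g_i^{N-i}(d)\ge\beta$ for some $d$ with $1\le d\le|S|$.
\end{lemma}

\begin{proof}
Let $T=N\setminus\{i,j\}$ and $g=g_i^T$, so that $N-j=T+i$. Apply~\eqref{eq:add} to $S$ and to $\emptyset$, and subtract. For some $X\subseteq I\setminus S$ with $|X|\le K_i$ we obtain
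\[
\beta=b_i(X\cup S)-C_T(X\cup S)-\max_{x\le K_i}g(x)\ \le\ g(|X|+|S|)-\max_{x\le K_i}g(x).
\]
Since $\beta>0$, we must have $|X|+|S|=K_i+d$ with $1\le d\le|S|$. In particular $K_i+d\le n$, and
\begin{equation}\label{eq:twin}
\beta\le g(K_i+d)-g(K_i).
\end{equation}

Now let $Y$ be the set matched to $j$ in a matching attaining $W_{T+j}(I)$. Then $|Y|\le K_j\le K_i$. Let $Z$ be a best set for $g$ of size $|Y|+d$, and let $S'\subseteq Z\setminus Y$ be the set of size $d$ given by Lemma~\ref{lem:matching}(b) for $C_T$. The proxy of $j$ can keep $Y$ when $S'$ is taken away, so
\[
C_{T+j}(S')\le C_T(Y\cup S')-C_T(Y)\le C_T(Z)-C_T(Z\setminus S').
\]
As $T+j=N-i$, it follows that
\begin{align*}
g_i^{N-i}(d)&\ge\big(b_i(Z)-C_T(Z)\big)-\big(b_i(Z\setminus S')-C_T(Z\setminus S')\big)\\
&\ge g(|Y|+d)-g(|Y|)\\
&\ge g(K_i+d)-g(K_i).
\end{align*}
The last step uses concavity. Now apply~\eqref{eq:twin}.
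\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proxy}]
Whatever she reports, agent $i$ receives at most $K_i$ items and pays according to $P_i$, which does not depend on her report. Lemma~\ref{lem:demand} therefore gives IC. It also gives IR, since $P_i(\emptyset)=0$. Prices are nonnegative, which is NPT.

Let $i\neq j$ and $K_i\ge K_j$. Choose $S\subseteq A_j$ with $|S|\le U_i$ and $v_i(A_j)=\sum_{t\in S}v_{it}$. Since $|A_j|\le K_j\le K_i$, we have $|S|\le k_i$. Put $\beta=b_i(S)-C_{N-j}(S)$. Then
\[
v_i(A_j)-p_j\le v_i(S)-P_j(S)=\beta-\psi_i(|S|).
\]
If $\beta\le0$, this is at most $0\le u_i$. Otherwise Lemmas~\ref{lem:demand} and~\ref{lem:twin} give $u_i\ge\beta-\psi_i(d)\ge\beta-\psi_i(|S|)$.
\end{proof}

\begin{corollary}\label{cor:equal}
A proxy mechanism with equal quotas is IC, EF, IR and NPT for arbitrary private capacities.
\end{corollary}

Equal quotas alone do not give good welfare. Let $k$ be a perfect square and $n=k^2$. Take $k$ agents of capacity $k$, each valuing her own block of $k$ items at $1$ per item and all other items at $0$. Add $k^{3/2}$ agents of capacity $1$ who value every item at $2$. With no fees or discounts, a common quota $K\ge\sqrt k$ lets the latter agents reserve everything. A smaller quota limits the former agents to $\sqrt k$ items each. In both cases the welfare is at most $3k^{3/2}$, while $\opt\ge k^2$. A discount $\sigma(1)>2$ would remove the small agents from the auction. The next section shows how to find such a discount without knowing the values in advance.

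\section{Heterogeneous capacities: letting the losers set the fee}\label{sec:fee}

From now on the capacities are private and lie in a known range $[c,\kappa c]$, where $c\ge1$ is an integer and $\kappa\ge2$. For an integer $K\ge c$ and $\tau\ge0$, let $\PP(K,\tau)$ be the proxy mechanism in which every quota is $K$ and
\[
\sigma(k)=\frac{\tau}{\max\{k,c\}},\qquad \phi(0)=0,\qquad \phi(s)=\tau+\sum_{x=1}^s\sigma(x)\quad(s\ge1).
\]
Condition~\eqref{eq:tariff} holds because $\sigma$ is nonincreasing. Since $c\le k_i\le\kappa c$, we have
\begin{equation}\label{eq:harmonic}
\sigma(k_i)=\tau/k_i,\qquad \phi(k_i)\le(2+\ln\kappa)\,\tau,\qquad \psi_i(s)\ge\tau\quad(1\le s\le k_i).
\end{equation}

An agent who influences $\tau$ may gain by lying, and an agent who is excluded for that reason may envy the buyers. We therefore use a value of $\tau$ only when it is determined by agents who would buy nothing at the resulting prices.

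Call a set $T$ of agents \emph{idle} in $\PP(K,\tau)$ if, with the bids and fees of that mechanism,
\begin{equation}\label{eq:idle}
v_i(S)\le C_{T-i}(S)+\phi(|S|)\qquad\text{for all $i\in T$ and all $S\subseteq I$ with $|S|\le K$.}
\end{equation}
For $y>0$, let $\mu_T(y)$ be the largest number of items that can be given to agents of $T$, at most $c$ to each, so that every item given has value at least $y$ to its recipient. This number is nonincreasing in $y$, and
\begin{equation}\label{eq:mu}
\mu_T(y)\le\mu_N(y)\le\mu_T(y)+c\,|N\setminus T|,\qquad \mu_N(y)\le\opt/y .
\end{equation}

Fix integers $D\ge1$, $\ell\ge1$ and $\theta\in\{0,\dots,D-1\}$. The \emph{grid} is the set of numbers $2^z$ with $z\in\mathbb Z$ and $z\equiv\theta\pmod D$. A set $T\subseteq N$ is a \emph{witness} for a grid point $y$ if
\begin{enumerate}
\item[(W1)] $T$ is idle in $\PP(K,cy)$;
\item[(W2)] $\mu_T(y/2^D)>\ell$;
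\item[(W3)] $\mu_T(y)+c\,|N\setminus T|\le\ell$.
\end{enumerate}
These conditions involve only the reports of the agents in $T$.

\begin{observation}\label{obs:unique}
On any profile, at most one grid point has a witness. Indeed, by~\eqref{eq:mu}, a witness for $y$ implies $\mu_N(y/2^D)>\ell\ge\mu_N(y)$. So $y$ is the least grid point at which $\mu_N$ is at most $\ell$.
\end{observation}

We define a mechanism $\QQ(K,\ell,\theta)$, suppressing $D$ from the notation. An agent is \emph{admitted} if some witness does not contain her. If a grid point $y$ has a witness, run $\PP(K,cy)$ on the reports of \emph{all} agents, and give each admitted agent her bundle and payment from that run. Agents who are not admitted receive nothing and pay nothing.

\begin{theorem}\label{thm:witness}
For private valuations and private capacities in $[c,\kappa c]$, the mechanism $\QQ(K,\ell,\theta)$ is IC, EF, IR and NPT.
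\end{theorem}

\begin{proof}
IR and NPT are inherited from $\PP(K,cy)$. The reports of $N-j$ determine whether agent $j$ is admitted. If she is, they also determine $y$, by Observation~\ref{obs:unique}. So IC is inherited as well.

By IR, nobody envies an agent who is not admitted. Suppose that $j$ is admitted through a witness $T\subseteq N-j$, and consider another agent $i$. If $i\notin T$, then $i$ is also admitted and Corollary~\ref{cor:equal} applies. If $i\in T$, then~\eqref{eq:idle} and Lemma~\ref{lem:matching}(a) give
\[
v_i(A_j)\le C_{T-i}(A_j)+\phi(|A_j|)\le C_{N-j}(A_j)+\phi(|A_j|)=p_j .
\]
Hence $v_i(A_j)-p_j\le0\le u_i$.
\end{proof}

A witness exists whenever there is enough demand at values below the fee.

\begin{lemma}\label{lem:exist}
Let $y$ be a grid point such that
\[
2\,\opt/y\le\ell\le4\,\opt/y\qquad\text{and}\qquad\mu_N(y/2^D)>5\,\opt/y .
\]
Then $y$ has a witness, and every agent has the same utility in $\QQ(K,\ell,\theta)$ as in $\PP(K,cy)$.
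\end{lemma}

\begin{proof}
Put $\tau=cy$ and use the bids of $\PP(K,\tau)$. Start with $T=N$. As long as some $i\in T$ violates~\eqref{eq:idle}, delete one such agent from $T$. The final set is idle.

To count deletions, let $V(T)$ be the maximum weight of a matching in which each $i\in T$ keeps only $k_i$ of her slots. Bids are at most values and $k_i\le U_i$, so $0\le V(T)\le\opt$. Suppose $i$ is deleted from the current set $T$ because of a bundle $S$. Passing to a subset, we may assume $1\le|S|\le k_i$. By~\eqref{eq:harmonic},
\[
b_i(S)-C_{T-i}(S)>\psi_i(|S|)\ge\tau .
\]
Let $J$ be the set of slots kept by $T-i$. Matching $S$ to $i$ and using Lemma~\ref{lem:matching}(a), we get
\[
V(T)-V(T-i)\ge b_i(S)-C_J(S)\ge b_i(S)-C_{T-i}(S)>\tau .
\]
So there are at most $\opt/\tau$ deletions, and the final set satisfies $c\,|N\setminus T|\le\opt/y$. Now~\eqref{eq:mu} gives
\[
\mu_T(y/2^D)>4\,\opt/y\ge\ell,\qquad \mu_T(y)+c\,|N\setminus T|\le2\,\opt/y\le\ell .
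\]
Thus $T$ is a witness, and all agents outside it are admitted. By~\eqref{eq:idle} and Lemma~\ref{lem:matching}(a), the agents inside it have utility zero in $\PP(K,\tau)$, and hence in both mechanisms.
\end{proof}

\begin{observation}\label{obs:time}
Both mechanisms run in polynomial time on rational inputs. At most $n$ slots per agent matter. Maximizing $b_i(S)-C_T(S)$ over the subsets of size $s$ of a given set is a weighted matching problem in which exactly $s$ slots of $i$ must be matched into that set. This implements Step 3 of the proxy mechanism and the test~\eqref{eq:idle}.

The function $\mu_N$ changes only at input values, so we can compute the only candidate $y$ from Observation~\ref{obs:unique}. To decide whether $j$ is admitted, run the deletion process from $N-j$. By Lemma~\ref{lem:matching}(a), the resulting set contains every idle subset of $N-j$. Conditions (W2) and (W3) are preserved when $T$ grows, so it suffices to test this one set.
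\end{observation}

\section{Any number of agents, private capacities: social welfare}\label{sec:welfare}

\begin{theorem}\label{thm:welfare}
Consider capacitated allocation games with $n\ge2$ items, any number of agents, private valuations, and private capacities in a known range $[c,\kappa c]$ with $\kappa\ge2$. There is a lottery, independent of the reports, over $O(\log n\log^2\kappa)$ deterministic polynomial time mechanisms with the following properties.
\begin{enumerate}
\item Each mechanism is IC, EF, IR and NPT.
\item On every profile, the expected welfare is at least $\opt/O(\log n\log^4\kappa)$.
\end{enumerate}
\end{theorem}

The remainder of this section proves the theorem. Let $\Lambda=\lceil\log_2n\rceil+3$. The mechanism $\PP(c,0)$ is VCG with all capacities lowered to $c$. Its welfare is at least $\opt/\kappa$, since each agent could keep the best $c$ items of her optimal bundle. If $\kappa<\Lambda$ we use this mechanism alone. So assume $\kappa\ge\Lambda$.

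Write $\langle x\rangle$ for the least power of two that is at least $x$, and set
\[
B=\langle 2(2+\ln\kappa)\rangle,\quad L=\lceil\log_B\kappa\rceil,\quad \Delta=\langle4LB\rangle,\quad \Gamma=\langle80\Delta\Lambda\rangle,\quad D=\log_2(\Gamma B^L).
\]
Using $\Lambda\le\kappa$ and $B^L<B\kappa$, we have
\begin{equation}\label{eq:sizes}
B,\ L,\ D=O(\log\kappa),\qquad\Delta=O(\log^2\kappa),\qquad\Gamma=O(\log n\log^2\kappa).
\end{equation}
In this section $K_h$ denotes the common quota $c\,\Gamma B^h$, for $0\le h\le L$.

\medskip
\noindent\textbf{The lottery.} Choose $h\in\{0,\dots,L-1\}$ uniformly. With probability $1/2$, run $\PP(cB^h,0)$. Otherwise choose $\ell\in\{1,2,4,\dots,2^{\Lambda-1}\}$ and $\theta\in\{0,\dots,D-1\}$ uniformly and independently, and run $\QQ(K_h,\ell,\theta)$.
\medskip

There are $L+L\Lambda D$ mechanisms. Corollary~\ref{cor:equal}, Theorem~\ref{thm:witness} and Observation~\ref{obs:time} give everything except the welfare bound. For that bound we need item prices, which appear only in the analysis.

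\begin{lemma}\label{lem:dual}
For every profile and every mechanism $\PP(K,\tau)$, there are numbers $q_t\ge0$, $t\in I$, such that:
\begin{enumerate}
\item[(a)] if $q_t>0$, then $t$ is reserved for an agent $i$ with $v_{it}-\tau/k_i\ge q_t$;
\item[(b)] for every agent $i$ and every item $t$, \ $u_i\ge k_i(v_{it}-q_t)-B\tau/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the integrality of bipartite matching, the reserved sets form an optimal solution of the linear program
\[
\max\Big\{\sum_{i,t}b_{it}x_{it}\ :\ \sum_ix_{it}\le1\ \ \forall t,\quad \sum_tx_{it}\le K\ \ \forall i,\quad x\ge0\Big\}.
\]
Let $(q,\pi)\ge0$ be an optimal dual solution. Then $q_t+\pi_i\ge b_{it}$ for all $i,t$, and $W_N(I)=\sum_tq_t+K\sum_i\pi_i$. Part (a) follows from complementary slackness.

We claim that $u_i\ge k_i\pi_i-\psi_i(k_i)$. If $\pi_i=0$, this follows from IR. If $\pi_i>0$, then $|R_i|=K$. The dual solution with $\pi_i$ deleted is feasible for the agents $N-i$, so
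\[
g_i^{N-i}(K)=W_N(I)-W_{N-i}(I)\ge K\pi_i .
\]
Concavity gives $g_i^{N-i}(k_i)\ge k_i\pi_i$, and the claim follows from Lemma~\ref{lem:demand}. Substituting $\pi_i\ge b_{it}-q_t$ yields $u_i\ge k_i(v_{it}-q_t)-\phi(k_i)$. Finally, $\phi(k_i)\le B\tau/2$ by~\eqref{eq:harmonic}.
\end{proof}

Fix a profile with $\opt>0$, and let $E$ be the expected welfare of the lottery. For each $\PP(K,\tau)$ fix a vector $q$ as in the lemma, and call $q_t$ the \emph{dual price} of $t$ in that mechanism.

Fix also an optimal allocation that respects the capacities. The \emph{owner} of an allocated item $t$ is the agent who receives it, and its \emph{worth} $w_t$ is its value to her. Discard the unallocated items and those of worth less than $\opt/(4n)$. This loses worth at most $\opt/4$. The \emph{level} of a remaining item is the number $r=2^z$, $z\in\mathbb Z$, with $r\le w_t<2r$. Levels lie in $(\opt/(8n),\opt]$, so there are at most $\Lambda$ of them.

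For a level $r$ and $0\le h\le L$, define
\[
\rho=r/\Delta,\qquad \tau_h=\rho K_h,\qquad r_h=r-(L+1-h)B\rho .
\]
The dependence of $\rho$ and $\tau_h$ on $r$ is left implicit. The choice of $\Delta$ ensures $r_h\ge r/2$ and $\rho\le r/4$. For $0\le h<L$, call the pair $(r,h)$ \emph{dense} if
\[
\mu_N(\rho)>5c\,\opt/\tau_h ,
\]
and \emph{sparse} otherwise. Let $F$ be the sum, over all dense pairs $(r,h)$, of the total utility in $\PP(K_h,\tau_h)$. Let $F_0$ be the sum, over $0\le h<L$, of the welfare of $\PP(cB^h,0)$.

\begin{lemma}\label{lem:lottery}
We have $F\le2L\Lambda D\cdot E$ and $F_0\le2L\cdot E$.
\end{lemma}

\begin{proof}
Each $\PP(cB^h,0)$ is run with probability $1/(2L)$, which gives the second bound.

Consider a dense pair $(r,h)$ whose term in $F$ is positive. The number $y=\tau_h/c=\rho\,\Gamma B^h$ is a power of two, so it lies on the grid for some $\theta$. Since $y/2^D\le\rho$, we have $\mu_N(y/2^D)>5\,\opt/y$. Some agent in $\PP(K_h,\tau_h)$ buys a nonempty bundle and pays at least $\tau_h$, so $\opt\ge y$ by IR. The interval $[2\,\opt/y,\,4\,\opt/y]$ therefore contains a power of two $\ell$ with $2\le\ell<\mu_N(\rho)\le n$.

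By Lemma~\ref{lem:exist}, $y$ has a witness in $\QQ(K_h,\ell,\theta)$, and the welfare of this mechanism is at least the term of $(r,h)$ in $F$. Different levels with the same $h$ give different values of $y$. By Observation~\ref{obs:unique}, different pairs thus give different triples $(h,\ell,\theta)$. Each triple is used with probability $1/(2L\Lambda D)$.
\end{proof}

It remains to charge the worth of the items to $F$ and $F_0$. If the dual price of an item is well below its owner's value, then the owner has high utility by Lemma~\ref{lem:dual}(b). If the dual price is high, the item is reserved for an agent who values it highly, although she may not buy it. We then repeat the argument for that agent with a smaller quota.

\begin{lemma}\label{lem:charge}
We have $\opt\le16\Delta F+104\,\Gamma BF_0$.
\end{lemma}

\begin{proof}
Each remaining item passes through a decreasing sequence of \emph{stages}, and has a \emph{holder} at each. Let $t$ have level $r$ and owner $o$. It enters at the least stage $h\ge0$ with $U_o<K_h$, and its first holder is $o$. This stage is at most $L$, since $K_L>\kappa c$.

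At a stage $h\ge1$ the item moves on if two conditions hold: the pair $(r,h-1)$ is dense, and the dual price of $t$ in $\PP(K_{h-1},\tau_{h-1})$ is at least $r_{h-1}$. It then goes to stage $h-1$, and its new holder is the agent for whom that mechanism reserves it. Otherwise it stops at stage $h$. An item at stage $0$ stops there.

The holder $i$ at any stage $h\ge1$ satisfies
\begin{equation}\label{eq:inv}
v_{it}\ \ge\ r_h+\frac{\tau_h}{\min\{U_i,K_h\}} .
\end{equation}
After a move, this is Lemma~\ref{lem:dual}(a). On entry we have $U_o\ge K_{h-1}$, so the right side is at most $r_h+B\rho\le r\le v_{ot}$. Likewise, the holder at stage $0$ satisfies $v_{it}\ge r_0\ge r/2$.

Fix an agent $i$, a level $r$ and a stage $h$. She holds fewer than $K_h$ items of this level at this stage as their owner. She holds at most $K_h$ more through her reserved set in $\PP(K_h,\tau_h)$. Thus
\begin{equation}\label{eq:load}
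\text{$i$ holds at most $2K_h$ items of level $r$ at stage $h$, of total worth at most $4K_hr$.}
\end{equation}
We divide the items into four groups according to how they stop.

\medskip\noindent
\textbf{$\bullet$ Stage $h\ge1$, with $(r,h-1)$ dense.}
The dual price $q_t$ in $\PP(K_{h-1},\tau_{h-1})$ is less than $r_{h-1}=r_h-B\rho$. By~\eqref{eq:inv}, the holder $i$ has
\[
v_{it}-q_t\ge\frac{\tau_h}{\min\{U_i,K_h\}}+B\rho .
\]
Multiply by $\min\{U_i,K_{h-1}\}$. The result is at least $\tau_h$, by the first term if $U_i\le K_{h-1}$ and by the second term otherwise. Since $B\tau_{h-1}=\tau_h$, Lemma~\ref{lem:dual}(b) shows that her utility in $\PP(K_{h-1},\tau_{h-1})$ is at least $\tau_h/2=K_hr/(2\Delta)$. By~\eqref{eq:load}, the items of this group with given $i$, $r$ and $h$ are worth at most $8\Delta$ times that utility. The whole group is worth at most $8\Delta F$.

\medskip\noindent
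\textbf{$\bullet$ Stage $h\ge1$, with $(r,h-1)$ sparse and dual price at least $\rho$ in $\PP(cB^{h-1},0)$.}
By Lemma~\ref{lem:dual}(a), each such item is reserved in $\PP(cB^{h-1},0)$ for an agent who values it at $\rho$ or more. No agent reserves more than $cB^{h-1}$ items. Keeping up to $c$ of these items per agent shows that their number is at most $B^{h-1}\mu_N(\rho)$.

For a level $r$ that occurs in this group, let $h^*$ be the largest index with $(r,h^*)$ sparse. The number of items of level $r$ in the group is at most
\[
\sum_{h'=0}^{h^*}B^{h'}\mu_N(\rho)\ \le\ 2B^{h^*}\cdot\frac{5c\,\opt}{\rho\,c\,\Gamma B^{h^*}}\ =\ \frac{10\,\opt}{\rho\,\Gamma}.
\]
Each is worth less than $2r$, so together they are worth at most $20\Delta\,\opt/\Gamma\le\opt/(4\Lambda)$. The whole group is worth at most $\opt/4$.

\medskip\noindent
\textbf{$\bullet$ Stage $h\ge1$, with $(r,h-1)$ sparse and dual price less than $\rho$ in $\PP(cB^{h-1},0)$.}
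Put $K'=cB^{h-1}$, and let $q'$ and $u'$ be the dual prices and utilities in $\PP(K',0)$. By~\eqref{eq:inv}, the holder $i$ has
\[
v_{it}-q'_t\ge\frac{\tau_h}{\min\{U_i,K_h\}}+\frac r4 .
\]
Apply Lemma~\ref{lem:dual}(b) with zero fees. If $U_i\ge K'$, then $u'_i\ge K'r/4$. If $U_i<K'$, then $u'_i\ge\tau_h=K'r\,\Gamma B/\Delta\ge K'r/4$.

So for given $i$ and $h$, every level that occurs in this group is at most $4u'_i/K'$. The distinct levels are powers of two, so they sum to at most $8u'_i/K'$. By~\eqref{eq:load}, the corresponding items are worth at most $32K_hu'_i/K'=32\,\Gamma Bu'_i$. The whole group is worth at most $32\,\Gamma BF_0$.

\medskip\noindent
\textbf{$\bullet$ Stage $0$.}
Let $X_i$ be the set of items that $i$ holds at stage $0$, and write $r(t)$ for the level of $t$. Let $Y_i$ consist of $\min\{c,|X_i|\}$ items of $X_i$ of highest level. If $Y_i\ne X_i$, let $r^*$ be the lowest level in $Y_i$. By~\eqref{eq:load}, $X_i$ has at most $2c\,\Gamma$ items of each level, so
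\[
\sum_{t\in X_i\setminus Y_i}r(t)\le4c\,\Gamma r^*\le4\Gamma\sum_{t\in Y_i}r(t).
\]
In all cases, $w_t<2r(t)$ and $v_{it}\ge r(t)/2$ give $\sum_{t\in X_i}w_t\le20\,\Gamma\,v_i(Y_i)$. The sets $Y_i$ are disjoint and have at most $c$ items each, so $\sum_iv_i(Y_i)$ is at most the welfare of $\PP(c,0)$. The whole group is worth at most $20\,\Gamma F_0$.

\medskip
Adding the four groups and the discarded items, we get
\[
\opt\le\frac{\opt}2+8\Delta F+52\,\Gamma BF_0 ,
\]
which proves the lemma.
\end{proof}

Lemmas~\ref{lem:lottery} and~\ref{lem:charge}, together with~\eqref{eq:sizes}, give
\[
\opt\le\big(32\,\Delta L\Lambda D+208\,\Gamma BL\big)\,E=O(\log n\log^4\kappa)\cdot E .
\]
This completes the proof of Theorem~\ref{thm:welfare}. A capacity larger than $n$ is equivalent to $n$, so we may always take $c=1$ and $\kappa=n$.

\begin{corollary}
For arbitrary private capacities, there is a lottery over deterministic mechanisms, each of them IC, EF, IR and NPT, whose expected welfare is at least $\opt/O(\log^5n)$.
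\end{corollary}

\section{Conclusion and open problems}

The no-envy theorem for Clarke pivot payments extends from capacities, which belong to the agents, to quotas, which the designer controls. With random quotas and fees set by losing agents, unequal private capacities cost at most a polylogarithmic factor in expected welfare. Several questions remain.
\begin{enumerate}
\item Can a single deterministic mechanism that is IC, EF, IR and NPT achieve a polylogarithmic ratio? The paper~\cite{CFFKO} considers only deterministic mechanisms, and Theorem~\ref{thm:welfare} does not settle its approximation question in that form.
\item What is the best ratio for lotteries over such mechanisms? We have no lower bound that grows with $n$ or $\kappa$. In particular, is there a ratio that is polylogarithmic in $\kappa$ and independent of $n$?
\item Does Theorem~\ref{thm:welfare} have an analogue for gross substitutes or subadditive valuations? Our proofs of Lemmas~\ref{lem:demand} and~\ref{lem:twin} use the additivity of the proxy bids.
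\end{enumerate}

\end{document}
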